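\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf The Price of a Bounded Sample Size in Tests for the Mean of a Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multistage tests of Chen (2008) for a normal mean with known variance never take more observations than a fixed-size test whose risks are a fraction $\zeta$ of the prescribed ones. We determine how efficient any test can be under such a cap, when both risks equal $\alpha$ and the criterion is the largest average sample number. As $\alpha\to0$, with $\zeta<1$ and the indifference zone fixed, the capped optimum equals the uncapped optimum for the risk $(1-\zeta)\alpha$, up to $o(1)$ observations. This holds for known variance and, among scale-invariant tests, for unknown variance. For known variance we obtain the limiting trade-off $e^{-x}+e^{-y}=1$. Here $x$ is the normalized excess of the cap over the fixed sample size, and $y$ is the normalized excess of the largest average sample number over the Kiefer--Weiss value. For the Wiener model we find the price of the cap up to absolute constant factors, for every $\alpha\le1/4$ and every cap above the fixed sample size. For large caps it is doubly exponentially small.
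\end{abstract}

\section{Introduction}

Let $X$ be normally distributed with mean $\mu$ and variance $\sigma^2$, and suppose that independent copies $X_1,X_2,\dots$ are to tell us on which side of a given level $\gamma$ the mean lies. For $\vep>0$ put $\mu_0=\gamma-\vep\sigma$ and $\mu_1=\gamma+\vep\sigma$. A test of $\mathscr H_0:\mu\le\mu_0$ against $\mathscr H_1:\mu\ge\mu_1$ is asked to satisfy
\begin{align}
\Pr\{\text{Reject }\mathscr H_0\mid\mu\}&\le\alpha\quad\text{for }\mu\le\mu_0,\label{r1}\\
\Pr\{\text{Accept }\mathscr H_0\mid\mu\}&\le\beta\quad\text{for }\mu\ge\mu_1.\label{r2}
\end{align}
We call the error probabilities at $\mu_0$ and $\mu_1$ the \emph{risks} of the test. Write $\cZ_\delta$ for the upper $\delta$-point of the standard normal law. By the Neyman--Pearson lemma, a test that meets these requirements must be allowed at least
\[
n_0=\frac{(\cZ_\alpha+\cZ_\beta)^2}{4\vep^2}
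\]
observations. Wald's sequential probability ratio test \cite{Wald} has the least average sample number (ASN) at $\mu_0$ and $\mu_1$, but it is unbounded and can be slow at intermediate means. Chen \cite{Chen} proposed multistage plans intended to remove both defects. For known variance their largest sample size is $\lceil(\cZ_{\zeta\alpha}+\cZ_{\zeta\beta})^2/(4\vep^2)\rceil$, where $\zeta$ is a risk tuning parameter. This is the size of a one-stage test with risks $\zeta\alpha$ and $\zeta\beta$. We ask how small the largest ASN can be made by any test with this cap.

To our knowledge, earlier work leaves the question open. First, the sharp theory of the largest ASN, begun by Kiefer and Weiss \cite{KW} and Weiss \cite{Weiss}, prescribes no cap. This applies to Anderson's triangular test \cite{And60}, to Hoeffding's lower bound \cite{Hoef}, and to the asymptotic solutions of Lorden \cite{Lor76}, Huffman \cite{Huff} and Dragalin and Novikov \cite{DN}; see \cite{BT} for a survey. The optimal discrete-time test has a truncation point of its own \cite{KW,Lai,Lor80,NF}, and the continuous-time boundary is studied in \cite{Lai,ZMS}, but these results do not say what is lost by stopping earlier. Second, the usual way of imposing a cap gives only upper bounds. Following Wald's treatment of truncation, Tantaratana and Thomas \cite{TT} and Tantaratana and Poor \cite{TP} divide each risk between a sequential test and a fixed-size test. Third, the optimal capped group sequential designs of Eales and Jennison \cite{EJ} and Barber and Jennison \cite{BJ} are computed numerically, one case at a time.

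Our results are the following. i) For small risks of comparable logarithmic size, dividing the risks is an asymptotically lossless way to impose a cap, at all means simultaneously. For unknown variance we prove this for equal risks and scale-invariant tests. ii) For small equal risks, the cap with parameter $\zeta$ costs exactly the fraction $\zeta$ of the risk. iii) For small equal risks and known variance, the trade-off between the cap and the largest ASN tends to an explicit curve. iv) For equal risks $\alpha\le1/4$ in the Wiener model, the price of every cap above the fixed sample size is determined up to absolute constants. v) For known variance, fixed $\alpha=\beta\le1/4$ and $\vep\to0$, the least cap that costs at most two observations is asymptotic to $\vep^{-2}\ln\ln(1/\vep)$.

A \emph{test} consists of a stopping time $N$ of finite mean and a terminal decision, both possibly randomized. The number of stages is not restricted, so the lower bounds cover every multistage plan, with fixed or adaptive stage sizes. The matching upper bounds use fully sequential sampling. When $\sigma$ is unknown we admit only tests that are unchanged when all $X_i-\gamma$ are multiplied by a positive constant. The $t$-tests of \cite{Chen} are of this kind.

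Section 2 states the splitting theorem. Section 3 treats small risks, Section 4 treats narrow indifference zones, and Section 5 concludes. The proofs are collected in the appendices.

We write $\Phi$ for the standard normal distribution function and put $L=\ln(1/\alpha)$. The letters $c$ and $C$ denote positive constants that may change from line to line. The notation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

\section{Splitting the Risk of a Bounded Test}

Take a test with risks $\alpha',\beta'$ and a test of fixed size $m$ with risks $\alpha'',\beta''$. Run the first, and let the second decide if the first has not stopped by time $m$. This \emph{truncation} has cap $m$ and risks at most $\alpha'+\alpha''$ and $\beta'+\beta''$, as in \cite{TT,TP}. Our first result is a converse.

\begin{theorem}\label{T1}
Let $\alpha,\beta\in(0,\frac14]$ and $\kappa\ge1$. Suppose that either
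\begin{itemize}
\item[\rm(a)] $\sigma$ is known and $1/\kappa\le\cZ_\alpha/\cZ_\beta\le\kappa$, or
\item[\rm(b)] $\sigma$ is unknown, $\alpha=\beta$, and tests are scale-invariant.
\end{itemize}
Let $\cT$ be a test with risks at most $\alpha$ and $\beta$ whose sample number $N$ never exceeds $m\ge2$, and let $\eta\in(0,1)$. Then there are a test $\cT'$, obtained by appending at most one stage to $\cT$, and a test $\cT''$ of fixed size $m$, whose risks satisfy
\[
\alpha'+\alpha''\le(1+\eta)\alpha,\qquad \beta'+\beta''\le(1+\eta)\beta,
\]
and such that the sample number $N'$ of $\cT'$ satisfies
\begin{equation}\label{cost}
\sup_\mu\E_\mu[N'-N]\le C\,\frac{\ln^2(m/\eta)}{\sqrt m}.
\end{equation}
The constant $C$ depends only on $\vep$ and $\kappa$, and it can be taken uniform for $\vep$ in a compact subset of $(0,\infty)$.
\end{theorem}

The proof is in Appendix A. The errors forced by the cap occur on paths that finish near the final critical value. These paths are rare under every mean, so it costs almost nothing to sample them a little longer. Since \eqref{cost} is uniform in $\mu$, the theorem applies to the ASN at one mean, to weighted averages of the ASN, and to its maximum.

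From now on the two risks are equal. Define
\[
K(\alpha,m)=\inf\Big\{\sup_\mu\E_\mu N:\ \text{both risks are at most }\alpha,\ N\le m\Big\},
\]
and let $K(\alpha)=K(\alpha,\infty)$ be the Kiefer--Weiss value.

These values are unchanged if \eqref{r1} and \eqref{r2} are required in full. To see this, start from a test with risks $\alpha',\beta'$. With probability $\frac12$, reflect all observations about $\gamma$ before applying its stopping rule. Then reject if the actual sample mean exceeds $\gamma$, tossing a coin if $N=0$. This decision minimizes the sum of the risks. The new test therefore has equal risks of at most $(\alpha'+\beta')/2$, and its largest ASN has not grown. When the sample mean is at least $\gamma$, the likelihood is nondecreasing in $\mu\le\mu_0$, so the probability in \eqref{r1} is largest at $\mu_0$. The same argument applies to \eqref{r2}. We call this operation \emph{symmetrization}.

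To a cap $m$ we attach the number
\[
\zeta=\frac{\Phi(-\vep\sqrt m)}{\alpha}.
\]
For the known-variance plans of \cite{Chen} this is the risk tuning parameter, apart from the rounding of the sample size.

\begin{theorem}\label{T2}
Let $\sigma$ be known, or let it be unknown and the tests scale-invariant. If $\alpha\le\frac14$, $m\ge2$ and $\zeta<1$, then
\[
0\le K\big((1-\zeta)\alpha\big)-K(\alpha,m)\le\frac{C}{\sqrt m}\,\ln^2\frac{m}{1-\zeta},
\]
where $C$ depends only on $\vep$, uniformly on compact subsets of $(0,\infty)$.
\end{theorem}

The proof is in Appendix B.

\section{Bounded Tests with Small Risks}

No cap can be smaller than $n_0=\cZ_\alpha^2/\vep^2$, and no largest ASN can be smaller than $K(\alpha)$. The next theorem says how closely one test can approach both limits.

\begin{theorem}\label{T3}
Let $\sigma$ be known and $\vep$ fixed. As $\alpha\to0$,
\[
\exp\Big(-\frac{\vep^2}{2}(m-n_0)\Big)+\exp\Big(-\frac{\vep^2}{2}\big[K(\alpha,m)-K(\alpha)\big]\Big)\longrightarrow1
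\]
uniformly over all integers $m\ge n_0$. If $\zeta$ stays bounded away from $1$, then
\[
K(\alpha,m)=K(\alpha)+\frac{2}{\vep^2}\ln\frac1{1-\zeta}+o(1).
\]
\end{theorem}

The proof is in Appendix C. In the limit, no test comes closer than $2\vep^{-2}\ln2$ observations to both $n_0$ and $K(\alpha)$, and some test is within $2\vep^{-2}\ln2+1$ of both.

The theorem also measures the room left by the known-variance plans of \cite{Chen}. Fix $\zeta<1$, the number of stages and the ratio of successive sample sizes, and let $\alpha=\beta\to0$. Before the last stage, the critical values of the standardized mean then have absolute value at least $c\sqrt L$. At $\mu=\gamma$ the plan stops early with probability $O(e^{-cL})$, so its largest ASN is $m-o(1)$. By Theorem \ref{T3} and Lemma \ref{Lexp} below, the best test with the same cap $m$ takes $(4+o(1))\vep^{-2}\sqrt{L/\pi}$ fewer observations on average at its worst mean.

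\section{Bounded Tests with a Narrow Indifference Zone}

In this section $\sigma$ is known. The sums $\vep\sum_{i\le n}(X_i-\gamma)/\sigma$ are distributed as a Wiener process with drift $\theta=(\mu-\gamma)/(\vep\sigma)$, observed at the times $\vep^2n$. Let $\cK(\alpha,T)$ be the infimum of $\sup_\theta\E_\theta\tau$ over continuous-time tests with stopping time $\tau\le T$ and risks at most $\alpha$ at $\theta=\pm1$. Put $\cK(\alpha)=\cK(\alpha,\infty)$. Then
\begin{equation}\label{disc}
\cK(\alpha,\vep^2m)\le\vep^2K(\alpha,m)\le\cK(\alpha,\vep^2m)+\vep^2,\qquad m\le\infty.
\end{equation}
For the second inequality, join the sums by simulated Brownian bridges, whose law does not involve $\theta$, and round the stopping time up. The \emph{price} of the cap $T$ is
\[
\Pi(\alpha,T)=\cK(\alpha,T)-\cK(\alpha).
\]
By \eqref{disc}, $\vep^{-2}\Pi(\alpha,\vep^2m)$ is within one observation of $K(\alpha,m)-K(\alpha)$.

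Randomization makes $\cK(\alpha)$ convex. Let $\cK'$ be its right derivative, and set
\[
T_\alpha=2\ln\big(|\cK'(\alpha)|/4\big).
\]

\begin{theorem}\label{T4}
Uniformly for $0<\alpha\le\frac14$, we have $T_\alpha=2L+O(1)$. Let $T>\cZ_\alpha^2$, and put $\zeta=\Phi(-\sqrt T)/\alpha$ and $H=T-T_\alpha$. Then
\[
\Pi(\alpha,T)\asymp
\begin{cases}
\displaystyle\min\Big\{\ln\frac1{1-\zeta},\ \sqrt L\Big\}&\text{for }H\le0,\\[3mm]
\displaystyle\frac1{\sqrt L}\exp\Big(-\frac{\pi^2}{8}\,e^{H}-\frac{\pi^2+10}{8}\,H\Big)&\text{for }H\ge0.
\end{cases}
\]
\end{theorem}

The proof is in Appendix D. Lai \cite{Lai} found the leading asymptotic behavior of the optimal uncapped boundary. To get the price up to a constant factor we need the next term of that boundary, together with control of how the cap displaces it.

In particular every finite $T$ has a positive price. A cap with fixed $\zeta$ therefore loses a number of observations of order $\vep^{-2}$ as $\vep\to0$. A very slowly growing multiple of $n_0$ is enough to make the loss bounded.

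\begin{theorem}\label{T5}
Let $\sigma$ be known and let $\alpha\le\frac14$ be fixed. As $\vep\to0$, the least $m$ with $K(\alpha,m)\le K(\alpha)+2$ is
\[
\frac1{\vep^2}\Big[\ln\ln\frac1\vep+T_\alpha+\ln\frac{16}{\pi^2}+o(1)\Big].
\]
\end{theorem}

The proof is in Appendix E.

\section{Conclusion}

We have determined what a bound on the sample size costs in the largest ASN when the two risks are equal. For small risks, a cap that would give a one-stage test the risk $\zeta\alpha$ leaves the risk $(1-\zeta)\alpha$ for sequential stopping, and no design improves on truncation by more than $o(1)$ observations. In the Wiener model, for $\alpha\le1/4$, the price is known up to absolute constants for all caps above the fixed sample size. We have not obtained the explicit formulas of Theorems \ref{T3}--\ref{T5} for unequal risks or unknown variance, nor the additional cost of limiting the number of stages.

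\appendix

\section{Proof of Theorem \ref{T1}}

Take $\gamma=0$ and $\sigma=1$. Write $P_\theta$ for the law with mean $\theta$, and put $S_n=\sum_{i\le n}X_i$ and $V_n=\sum_{i\le n}X_i^2$. Let
\[
u=\frac{2\vep\cZ_\alpha}{\cZ_\alpha+\cZ_\beta},\qquad Q=P_{u-\vep}.
\]
In case (a), let $Y_n=S_n-(u-\vep)n$, and let $\cG_n$ be generated by $X_1,\dots,X_n$. In case (b) we have $u=\vep$ and $Q=P_0$. There we let $Y_n=S_n\sqrt{n/V_n}$, so that $|Y_n|\le n$, and we let $\cG_n$ be generated by $(X_1,\dots,X_n)/\sqrt{V_n}$. In both cases $Y_0=0$, and every $\cG_n$ includes the randomization. Constants in this appendix depend on $\vep$ and $\kappa$ as described in the theorem.

\begin{lemma}\label{Lbasic}
{\rm(i)} The density of $P_{-\vep}$ with respect to $Q$ on $\cG_n$ is $p_n=\exp(-u^2n/2-f_n(Y_n))$, where $f_n(0)=0$ and $0<c_1\le f_n'\le c_2$ on an interval containing the range of $Y_n$. The same holds for $P_\vep$, with $2\vep-u$ and $-Y_n$ in place of $u$ and $Y_n$.

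{\rm(ii)} For each $\delta>0$ there is $c(\delta)>0$ such that $Q\{|Y_n|\ge y,\ |Y_m|\le y/8\}\le4e^{-c(\delta)y}$ whenever $0\le n\le m$, $y>0$ and $y\ge\delta(m-n)$.

{\rm(iii)} For $J\ge1$ and all $\theta$, $P_\theta\{|Y_n|\le J\text{ for some }n\in[m-J,m]\}\le CJ/\sqrt m$.
\end{lemma}

\begin{proof}
(i) In case (a), $f_n(y)=uy$. In case (b), $\sqrt{V_n}$ is a $\chi_n$ variable independent of $\cG_n$ under $Q$, so
\[
f_n(y)=-\ln\E\exp(-\vep y\chi_n/\sqrt n),\qquad |y|\le n.
\]
Hence $f_n'(y)=\vep\bar r/\sqrt n$, where $\bar r$ is the mean of the density on $(0,\infty)$ proportional to $r^{n-1}e^{-r^2/2-sr}$, and $|s|=\vep|y|/\sqrt n\le\vep\sqrt n$. Integration by parts shows that $r^2+sr$ has mean $n$ under this density. Its variance is at most $1$, because the second derivative of its logarithm is at most $-1$ \cite{BL}. Thus $n-1\le\bar r^2+s\bar r\le n$, which gives $c\sqrt n\le\bar r\le C\sqrt n$ for $n\ge2$. For $n=1$ these bounds follow from continuity in $s$.

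(ii) In case (a) the event forces a sum of $m-n$ independent standard normal variables to be at least $y/4$ in absolute value. This has probability at most $2e^{-\delta y/32}$. In case (b) the event is empty unless $y\le n$. It forces $|S_m-S_n|\ge y/4$ unless $V_n<n/4$ or $V_m>4m$, and each of these exceptions has probability at most $e^{-cn}\le e^{-cy}$.

(iii) We may assume $J\le\sqrt m/4$, so that $J\le m/16$. Consider a Gaussian walk with unit variance and drift $d$. We claim that it visits $[-3J,3J]$ during $[m-J,m]$ with probability at most $CJ/\sqrt m$. If $|d|>1$, a union bound gives $(J+1)e^{-cm}$. If $|d|\le1$, its position at time $m-\lfloor J\rfloor$ has density at most $C/\sqrt m$. A visit requires the absolute value of that position to be at most $3J$ plus the sum of the absolute values of the next $\lfloor J\rfloor$ steps. This bound is independent of the position and has mean at most $5J$, which proves the claim and settles case (a).

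In case (b) write $V_n/n=S_n^2/n^2+s_n^2$. For $n\in[m-J,m]$, the inequalities $|Y_n|\le J$ and $s_n\le2$ imply $|S_n|\le3J$. Since $P_\theta\{s_n>2\}\le e^{-cn}$ for all $\theta$, the claim settles this case too.
\end{proof}

We now construct the two tests. Let $x\ge1$, $\nu=c_2/c_1$ and $J=Bx$, where $B$ is a large constant. Define
\[
F=\{|Y_m|\le x/c_1\},\qquad G=\{N\ge m-J,\ |Y_N|\le J\}.
\]
The test $\cT''$ takes $m$ observations. On $F$ it copies the decision of $\cT$, and outside $F$ it rejects if $Y_m>0$. The test $\cT'$ agrees with $\cT$ outside $G$. On $G$ it takes $\lceil B'x\rceil$ further observations and rejects if their sum is positive, where $B'$ is a constant chosen after $B$. In case (b) both tests are scale-invariant.

We bound $\alpha'+\alpha''$. The argument for $\beta'+\beta''$ is symmetric. Write $P=P_{-\vep}$ and $e_m=e^{-u^2m/2}$, and let $A$ be the event that $\cT$ rejects. On $\{Y_m>x/c_1\}$ we have $p_m\le e_me^{-x}$, so
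\begin{equation}\label{a1}
\alpha''\le P(A\cap F)+e_me^{-x}.
\end{equation}
On $G$ we have $p_N\le e_me^{(u^2/2+c_2)J}$, and the added stage errs with conditional probability at most $e^{-\vep^2B'x/2}$. For large $B'$ this gives
\begin{equation}\label{a2}
\alpha'\le P(A\setminus G)+e_me^{-x}\le P(A\setminus F)+P\big((A\cap F)\setminus G\big)+e_me^{-x}.
\end{equation}

To bound the middle term, note that $p_m\le e_me^{\nu x}$ on $F$. Let $I=\{p_N\ge e_me^{(\nu+1)x}\}$. On $I$,
\[
P(F\mid\cG_N)=\E_Q[p_m\mathbf 1_F\mid\cG_N]/p_N\le e^{-x},
\]
and hence $P(A\cap F\cap I)\le\alpha e^{-x}$.

Outside $I$ we have $f_N(Y_N)>u^2(m-N)/2-(\nu+1)x$. Take $B\ge4(\nu+1)/u^2$. If $m-N>J$, it follows that $Y_N>u^2(m-N)/(4c_2)$. If $m-N\le J$ and $G$ fails, then $|Y_N|>J$. So outside $I\cup G$ we have $|Y_N|\ge\delta\max(m-N,J)$, where $\delta=\min\{1,u^2/(4c_2)\}$. Take also $B\ge8/(c_1\delta)$. Summing over $k=m-N$ and using Lemma \ref{Lbasic}(ii), we get
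\[
P\big(F\setminus(I\cup G)\big)\le e_me^{\nu x}\sum_{k\ge0}4e^{-c\max(k,J)}\le e_me^{-x}
\]
once $B$ is large enough. Together with \eqref{a1} and \eqref{a2}, this yields
\[
\alpha'+\alpha''\le\alpha+(\alpha+3e_m)e^{-x}.
\]

Since $\cT$ exists, $m\ge n_0$, that is, $u\sqrt m\ge\cZ_\alpha$. Therefore $e_m\le C\sqrt m\,\Phi(-u\sqrt m)\le C\sqrt m\,\alpha$. The choice $x=\ln(C'\sqrt m/\eta)$ with $C'$ large gives the bounds on the risks. Finally, Lemma \ref{Lbasic}(iii) gives
\[
\E_\theta[N'-N]=\lceil B'x\rceil P_\theta(G)\le Cx^2/\sqrt m,
\]
which is \eqref{cost}. \qed

\section{Proof of Theorem \ref{T2}}

The test that decides by the sign of $\sum_{i\le m}(X_i-\gamma)$ is scale-invariant and has both risks equal to $\zeta\alpha$. Truncation with this test proves the left inequality.

No test of size $m$ has a sum of risks below $2\zeta\alpha$. Hence the test $\cT'$ of Theorem \ref{T1} satisfies $\alpha'+\beta'\le2(1-\zeta+\eta)\alpha$. Symmetrizing it, we obtain, for $\zeta\le1$ and $0<\eta<1$,
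\begin{equation}\label{low}
K\big((1-\zeta+\eta)\alpha\big)\le K(\alpha,m)+C\,\frac{\ln^2(m/\eta)}{\sqrt m}.
\end{equation}

Take $\eta=(1-\zeta)/m^2$. Given a test with risks at most $(1-\zeta+\eta)\alpha$, replace it with probability $2/m^2$ by a fixed-size test with risks at most $(1-\zeta)\alpha/2$. The mixture has risks at most $(1-\zeta)\alpha$. Since $\alpha\ge\Phi(-\vep\sqrt m)$, the fixed-size test needs at most $C(m+\ln\frac1{1-\zeta})$ observations. The ASN thus grows by at most $Cm^{-2}(m+\ln\frac1{1-\zeta})$, and the right inequality follows from \eqref{low}. \qed

\section{Proof of Theorem \ref{T3}}

Let $W$ be a standard Wiener process, and put
\[
R_t=|W_t|+t/2.
\]
At $\mu=\gamma$ we identify $\vep\sum_{i\le n}(X_i-\gamma)/\sigma$ with $W_{\vep^2n}$. The likelihood ratios of $\mu_0$ and $\mu_1$ against $\gamma$ are $e^{\mp W_t-t/2}$. So a test that stops at time $\tau$ and decides by the sign of $W_\tau$ has a sum of risks equal to $\E e^{-R_\tau}$.

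Let $\tau_a$ be the first multiple of $\vep^2$ at which $R\ge a$. With the sign decision this is a symmetric 2-SPRT. Lorden's theorem \cite{Lor76}, specialized to this test, states that its ASN at $\mu=\gamma$ exceeds the least ASN at $\gamma$ among all tests with no larger risks by $o(1)$ as $a\to\infty$. The following expansion is a routine consequence; compare \cite{DN}.

\begin{lemma}\label{Lexp}
For known variance and fixed $\vep$ there is a constant $k_\vep$ such that $\vep^2K(\alpha)=2L-4\sqrt{L/\pi}+k_\vep+o(1)$ as $\alpha\to0$.
\end{lemma}

\begin{proof}
Both risks of $\tau_a$ equal $\alpha(a)=\frac12\E e^{-R_{\tau_a}}$. This function is positive and continuous and tends to zero, so it takes every small value. The event $\{\tau_a>t\}$ is symmetric and convex in the centered observations. By Anderson's inequality \cite{And55}, a shift cannot increase the probability of such a set under a centered Gaussian law, so the ASN is largest at $\gamma$. Lorden's theorem now gives $\vep^2K(\alpha(a))=\E\tau_a+o(1)$.

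Put $t_2=2a+\vep^2$, so that $\tau_a\le t_2$. Let $t_1$ be the last multiple of $\vep^2$ before $2a-a^{3/4}$. With probability tending to one, $|W|\le a^{2/3}$ on $[0,t_2]$ and $|W|\ge a^{2/5}$ on $[t_1,t_2]$. On this event $\tau_a>t_1$ and $a-R_{t_1}\ge a^{3/4}/3$ for large $a$. Moreover, from $t_1$ to $t_2$ the sampled process $R$ agrees with a random walk whose steps are $N(\vep^2/2,\vep^2)$. By the renewal theorem, the overshoot $\xi_a=R_{\tau_a}-a$ converges in law. Given the past and a crossing on a specified side, the overshoot on that side is stochastically at most $\vep^2/2+\vep|W_1|$. So the $\xi_a$ are uniformly integrable, and $\E\xi_a$ and $\E e^{-\xi_a}$ both converge. In particular $a-\ln(1/\alpha(a))$ converges.

Next, $t_2-\tau_a\le2|W_{\tau_a}|+\vep^2$. The function $x\mapsto\E|x+W_{2|x|+\vep^2}|-|x|$ is bounded and vanishes at infinity, and $|W_{\tau_a}|\to\infty$ in probability. The strong Markov property therefore gives
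\[
\E|W_{\tau_a}|=\E|W_{t_2}|+o(1)=2\sqrt{a/\pi}+o(1).
\]
The lemma follows from the identity $\tau_a=2a+2\xi_a-2|W_{\tau_a}|$.
\end{proof}

By the lemma, $K(\lambda\alpha)-K(\alpha)\to2\vep^{-2}\ln(1/\lambda)$ uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Let $y=\vep^2[K(\alpha,m)-K(\alpha)]/2$ and fix $\eta\in(0,1)$. From \eqref{low} we get $e^{-y}\le1-\zeta+\eta+o(1)$. If $1-\zeta\ge\eta$, the left inequality of Theorem \ref{T2} gives $e^{-y}\ge1-\zeta-o(1)$. Otherwise $e^{-y}\ge1-\zeta-\eta$ trivially. As $\eta$ is arbitrary, $e^{-y}+\zeta\to1$ uniformly in $m\ge n_0$. This proves the second assertion. The first follows because, by Mills' ratio,
\[
\zeta=(1+o(1))\sqrt{n_0/m}\;e^{-\vep^2(m-n_0)/2}=e^{-\vep^2(m-n_0)/2}+o(1)
\]
uniformly in $m\ge n_0$. \qed

\section{Proof of Theorem \ref{T4}}

In this appendix the constants $c$ and $C$ are absolute, $W$ has no drift, and $R_t=|W_t|+t/2$. We call $\frac12\E e^{-R_\tau}$ the risk of the stopping time $\tau$. Let $\ell$ be the local time of $W$ at zero, normalized so that $|W|-\ell$ is a martingale. By Tanaka's formula,
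\begin{equation}\label{tan}
e^{-R_t}+\int_0^te^{-r/2}\,d\ell_r\quad\text{is an $L^2$-bounded martingale.}
\end{equation}
The first lemma is the reduction of Weiss \cite{Weiss} and Lai \cite{Lai}. We prove it in order to include the cap.

\begin{lemma}\label{Lred}
For $T\le\infty$ and $\alpha>\Phi(-\sqrt T)$, we have $\cK(\alpha,T)=\inf\{\E\tau:\tau\le T,\ \E e^{-R_\tau}\le2\alpha\}$.
\end{lemma}

\begin{proof}
The sign decision minimizes the sum of the risks, so the left side is at least the right side.

Call $\tau$ an interval rule if it is the first of finitely many fixed times $t_i\le T$ at which $|W_{t_i}|\ge b_i$, the last $b_i$ being zero. For a finite mixture of interval rules the two risks are equal, and by Anderson's inequality the ASN is largest at $\theta=0$. It remains to show that restricting the infimum to such mixtures does not raise it. Both infima are convex, nonincreasing and finite for $\alpha>\Phi(-\sqrt T)$. By convex duality it is enough to show, for each $\Lambda\ge0$, that interval rules approach $\inf_\tau\E[\tau+\Lambda e^{-R_\tau}]$.

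Since $e^{-R}$ is a bounded supermartingale, this infimum is approached by stopping times on finite grids. By \eqref{tan}, the expected gain from one step of length $h$ from $(t,x)$ is
\[
\Lambda\int_0^he^{-(t+r)/2}(2\pi r)^{-1/2}e^{-x^2/(2r)}\,dr-h.
\]
This is even and nonincreasing in $|x|$. That property is preserved by sums, positive parts and Gaussian convolution. By backward induction, an interval rule is optimal on each grid.
\end{proof}

Let $\rho_a$ be the first time at which $R=a$, and put $q(a)=\E\rho_a$. This is Anderson's triangular rule \cite{And60}. It has risk $\frac12e^{-a}$, and $\rho_a\le2a$.

\begin{lemma}\label{Ltri}
For $a,k\ge0$,
\[
q(a)-1\le\cK(\tfrac12e^{-a})\le q(a),\qquad q(k)\le q(a+k)-q(a)\le2k,\qquad q(a)\ge2a-2\sqrt{2a}.
\]
Moreover $\alpha|\cK'(\alpha)|\asymp1$ for $\alpha\le\frac14$, and hence $T_\alpha=2L+O(1)$.
\end{lemma}

\begin{proof}
The process $R_t-t/2$ is a submartingale. This gives $q(a+k)-q(a)\le2k$. For any $\tau$ with $\E e^{-R_\tau}\le e^{-a}$, it also gives
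\[
q(a)-\E[\tau\wedge\rho_a]\le2\,\E(a-R_\tau)_+\le2\,\E e^{a-R_\tau-1}\le1.
\]
The inequality $q(a+k)-q(a)\ge q(k)$ follows from $R_{t+r}-R_t\le|W_{t+r}-W_t|+r/2$. The lower bound on $q(a)$ follows from $\E|W_{\rho_a}|\le\sqrt{2a}$.

Now let $\alpha=\frac12e^{-a}\le\frac14$. By convexity,
\[
\tfrac12\alpha|\cK'(\alpha)|\le\cK(\alpha/2)-\cK(\alpha)\le1+2\ln2.
\]
If $a\ge4$, then $e^4\alpha|\cK'(\alpha)|\ge\cK(\alpha)-\cK(e^4\alpha)\ge q(4)-1\ge1$. If $a<4$, then $\alpha\ge c$, and $\cK(\frac12)=0$ gives $|\cK'(\alpha)|\ge2\cK(\frac14)$. Finally $\cK(\frac14)>0$, since a risk of at most $\frac14$ implies $\ln2\le\E R_\tau\le\sqrt{\E\tau}+\E\tau/2$.
\end{proof}

We need two nonexit estimates. The first is of the type obtained by Novikov \cite{Nov}.

\begin{lemma}\label{Lexit}
{\rm(i)} Let $g>0$ be $C^2$ on $[t_1,t_2]$, with $\sup|gg'|+\int|gg''|\le B$, and let $|x|<g(t_1)$. Then
\[
\E_{t_1,x}\Big[\cos\frac{\pi W_{t_2}}{2g(t_2)};\ |W|<g\text{ on }[t_1,t_2]\Big]
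=e^{\vartheta}\cos\frac{\pi x}{2g(t_1)}\,\sqrt{\frac{g(t_2)}{g(t_1)}}\,\exp\Big(-\frac{\pi^2}8\int_{t_1}^{t_2}\frac{dt}{g^2}\Big)
\]
for some $|\vartheta|\le B$.

{\rm(ii)} For $\delta\in(0,1]$ and $v\ge0$, $\Pr\{|W_t|\le\delta(1+v-t)\text{ for }0\le t\le v\}\ge c(\delta)/\sqrt{1+v}$, where $c(\delta)>0$.
\end{lemma}

\begin{proof}
(i) Differentiation shows that
\[
\varphi(t,x)=g^{-1/2}\cos\frac{\pi x}{2g}\,\exp\Big(\frac{g'x^2}{2g}+\frac{\pi^2}8\int_{t_1}^tg^{-2}\Big)
\]
satisfies $\varphi_t+\frac12\varphi_{xx}=\frac{g''x^2}{2g}\varphi$. Hence $\varphi(t,W_t)\exp\big(-\int_{t_1}^t\frac{g''W^2}{2g}\big)$ is a martingale until $|W|$ reaches $g$, where it vanishes. Apply optional stopping and use $W^2\le g^2$.

(ii) For $0\le s<v$, write $W_{v-s}=(1-s/v)(W_v+W'_{sv/(v-s)})$, where $W'$ is a Wiener process independent of $W_v$. The event holds if $|W_v|\le\delta/2$ and $|W'_r|\le\delta/2+\delta r$ for all $r$. The latter condition has a positive probability that depends only on $\delta$.
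\end{proof}

\paragraph{The stopping problem.} Put $w(t)=e^{-t/2}$. For real $t$ and $t\le H\le\infty$, let
\[
U_H(t,x)=\sup_{t\le\tau\le H}\E_{t,x}\Big[\int_t^\tau2w\,d\ell-(\tau-t)\Big],\qquad D_H=U_\infty-U_H\ge0.
\]
The function $U_H$ is nonincreasing in $t$. By \eqref{tan},
\begin{equation}\label{cst}
2w(t)e^{-|x|}-U_H(t,x)=\inf_{t\le\tau\le H}\E_{t,x}\big[\tau-t+2w(\tau)e^{-|W_\tau|}\big].
\end{equation}
This problem has unit running cost and a bounded continuous terminal cost. We use the following standard facts \cite[Chapter I]{PS}. The first time at which $U_H(t,W_t)=0$ is optimal. The process $U_H(t,W_t)+\int^t2w\,d\ell-t$ is a supermartingale, and it is a martingale up to that time. Subtracting the processes for the horizons $\infty$ and $H$, we get for $t\le t'<H$
\begin{equation}\label{prop}
D_H(t,x)\ge\E_{t,x}\big[D_H(t',W_{t'});\ U_H(r,W_r)>0\text{ for }t\le r\le t'\big].
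\end{equation}

For $H_1\le\min(H,-2)$ we also have
\begin{equation}\label{cone}
U_H(t,x)>0\quad\text{if }t<H_1\text{ and }|x|\le(H_1-t)/4.
\end{equation}
Indeed, let $v=H_1-t$. In \eqref{cst}, stopping at once costs at least $2w(H_1)(1+v/4)$. Stopping at $H_1$ costs at most $v+2w(H_1)$, which is smaller because $w(H_1)>2$.

\begin{lemma}\label{Lbar}
Let $b_\pm=w-\frac12w^3\pm3w^5$. For all sufficiently large $t$, we have $U_\infty(t,x)=0$ for $|x|\ge b_+(t)$, and $U_\infty(t,x)\ge(b_-(t)-|x|)_+^2$ for all $x$.
\end{lemma}

\begin{proof}
For each sign put $b=b_\pm$, $z=(b-|x|)_+$, $A=1\mp w^4$, $B=-\frac23Ab'$ and $V_\pm=Az^2+Bz^3$. The function $V_\pm$ is nonnegative and is $C^1$ across $|x|=b$. For $0<|x|<b$,
\[
(\partial_t+\tfrac12\partial_x^2)V_\pm=A+(A'+3Bb')z^2+B'z^3.
\]
The last two terms together have absolute value at most $(\frac12+\frac16+o(1))w^4\le w^4$. So the left side is at most $1$ for $V_+$ and at least $1$ for $V_-$. At the origin,
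\[
-\partial_xV_\pm(t,0+)=2Ab(1-bb')=2w+2\big(-\tfrac54\pm2\big)w^5+O(w^7),
\]
which is at least $2w$ for $V_+$ and at most $2w$ for $V_-$.

By the It\^o--Tanaka formula, $V_+(t,W_t)+\int^t2w\,d\ell-t$ is a supermartingale, so $U_\infty\le V_+$. The corresponding process for $V_-$ is a submartingale until $|W|$ reaches $b_-$, where $V_-=0$. Hence $U_\infty\ge V_-\ge(b_--|x|)_+^2$.
\end{proof}

Fix an absolute constant $t_*>0$ so large that, on $[t_*,\infty)$, Lemma \ref{Lbar} applies and $b_\pm$ are decreasing with $\frac34w\le b_\pm\le w$. By Lemma \ref{Ltri} we may also assume $t_*+T_\alpha\ge2L$ for all $\alpha\le\frac14$. Note that
\begin{equation}\label{binv}
b_\pm(t)^{-2}=e^t+1+O(e^{-t}).
\end{equation}
Let $\tau^*$ be the optimal time for $U_\infty$, and put
\[
\Gamma_H(t,x)=\E_{t,x}\Big[\int_H^{\tau^*}2w\,d\ell;\ \tau^*>H\Big],\qquad
\Psi(H)=\exp\Big(-\frac{\pi^2}8e^H-\frac{\pi^2+10}8H\Big).
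\]
Using $\tau^*\wedge H$ in the definition of $U_H$ shows that $D_H\le\Gamma_H$.

\begin{lemma}\label{LD}
There is an absolute constant $H_0$ such that, for $H\ge H_0$ and $t_0\le t_*-1$,
\[
D_H(t_0,0)\asymp\Gamma_H(t_0,0)\asymp(t_*-t_0)^{-1/2}\,\Psi(H).
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} After $t_*$, the rule $\tau^*$ stops no later than $|W|$ reaches $b_+$. On $\{\tau^*>H\}$, the conditional mean of $\ell_{\tau^*}-\ell_H$ is therefore at most
\[
b_+(H)-|W_H|\le b_+(H)\cos\frac{\pi W_H}{2b_+(H)}.
\]
Lemma \ref{Lexit}(i) and \eqref{binv} give, for $t_*\le t\le H$ and all $x$,
\begin{equation}\label{gam}
\Gamma_H(t,x)\le Cw(H)^2\sqrt{\frac{w(H)}{w(t)}}\,\exp\Big(-\frac{\pi^2}8\big(e^H-e^t+H-t\big)\Big).
\end{equation}
At $t=t_*$ this is at most $C\Psi(H)$. Starting from $(t_0,0)$, the probability that $|W_{t_*}|<b_+(t_*)$ is at most $C(t_*-t_0)^{-1/2}$. The upper bound follows from the Markov property.

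\emph{Where the capped rule continues.} Put $s(t)=e^H-e^t$ and $g=b_--we^{-s/3}$. By Lemma \ref{Lbar} and \eqref{gam},
\[
U_H(t,x)\ge w(t)^2\big(e^{-2s(t)/3}-Ce^{-s(t)}\big)\quad\text{for }t_*\le t\le H,\ |x|\le g(t).
\]
Choose an absolute constant $B$ such that $s\ge B$ makes the right side positive and makes $g\ge w/2$. Define $H'$ by $s(H')=B$. If $H_0$ is large, then $H'>t_*$, and $U_H>0$ on $\{t_*\le t\le H',\ |x|\le g(t)\}$.

By monotonicity, $U_H>0$ also holds for $t\le t_*$ and $|x|\le w(t_*)/2$. Combine this with \eqref{cone} for $H_1=-2$. We find an absolute $\delta\in(0,w(t_*)/4]$ such that $U_H>0$ on $\{t\le t_*,\ |x|\le\delta(1+t_*-t)\}$.

\emph{The chance of reaching $H'$.} By Lemma \ref{Lexit}(ii), the path from $(t_0,0)$ stays in the last region until $t_*$ with probability at least $c(t_*-t_0)^{-1/2}$. It then satisfies $|W_{t_*}|\le g(t_*)/2$. Since $w^2=e^{-t}$ and $s'=-e^t$, on $[t_*,H']$ we have
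\[
|gg'|\le C,\qquad |gg''|\le C\big(e^{-t}+e^te^{-s/3}\big),\qquad g^{-2}\le b_-^{-2}+Ce^te^{-s/3}.
\]
Also $\int_{t_*}^{H'}e^te^{-s/3}dt\le3$. So Lemma \ref{Lexit}(i) applies with an absolute bound. Using \eqref{binv}, we see that the path stays in $\{U_H>0\}$ until $H'$, with $|W_{H'}|\le g(H')$, with probability at least
\begin{equation}\label{surv}
c\,(t_*-t_0)^{-1/2}\,e^{-H/4}\exp\Big(-\frac{\pi^2}8(e^H+H)\Big).
\end{equation}

\emph{The loss at $H'$.} Write $\omega=w(H')$, and let $|x|\le g(H')\le(1-e^{-B/3})\omega$. The remaining time is $H-H'\le B\omega^2$. Bound $w$ by $\omega$, and use the martingales $|W|-\ell$ and $W^2-t$. This gives
\[
U_H(H',x)\le(\omega-|x|)^2-\inf_{H'\le\tau\le H}\E_{H',x}(\omega-|W_\tau|)^2\le(\omega-|x|)^2-c\,\omega^2.
\]
The last step holds because, with probability at least $c$, the path moves by less than $\frac12e^{-B/3}\omega$ throughout a time $B\omega^2$. On the other hand, Lemma \ref{Lbar} gives $U_\infty(H',x)\ge(\omega-|x|)^2-C\omega^4$. For large $H_0$ it follows that $D_H(H',x)\ge c\,\omega^2\ge c\,e^{-H}$. Inserting this and \eqref{surv} into \eqref{prop} proves the lower bound.
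\end{proof}

We now prove the theorem. Put $\Lambda=|\cK'(\alpha)|/2$ and $t_0=-T_\alpha$. Then $\Lambda=2w(t_0)\asymp1/\alpha$, $H=t_0+T$ and $t_*-t_0\asymp L$. By \eqref{cst},
\[
\inf_{\tau\le T}\E[\tau+\Lambda e^{-R_\tau}]=\Lambda-U_H(t_0,0).
\]
By Lemma \ref{Lred}, the left side is at most $\cK(\alpha,T)+2\Lambda\alpha$. For $T=\infty$ there is equality, since $-2\Lambda$ is a subgradient of $\cK$ at $\alpha$. Hence
\begin{equation}\label{dual}
\Pi(\alpha,T)\ge D_H(t_0,0).
\end{equation}
Since $T>\cZ_\alpha^2\ge cL$, we also have
\begin{equation}\label{zeta}
\zeta\asymp e^{-H/2}/\sqrt T.
\end{equation}
Fix an absolute constant $H_2\ge H_0+1$, large enough for the steps below. In particular, $H\ge H_2$ is to imply $\zeta<\frac12$ and $T\ge2L$.

\paragraph{The case $H\ge H_2$.} The lower bound follows from \eqref{dual} and Lemma \ref{LD}.

For the upper bound take $\Lambda_1<\Lambda<\Lambda_2$ close to $\Lambda$. Let $\tau_i$ be the optimal uncapped rule for the multiplier $\Lambda_i$, and let $\alpha_i$ be its risk. Then
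\[
\cK(\alpha)-2\Lambda(\alpha_i-\alpha)\le\E\tau_i\le\cK(\alpha)-2\Lambda_i(\alpha_i-\alpha).
\]
It follows that $\alpha_1\ge\alpha\ge\alpha_2$. It also follows that a mixture of $\tau_1$ and $\tau_2$ with risk $\alpha$ has mean at most $\cK(\alpha)+\Lambda_2-\Lambda_1$.

Stop this mixture at time $T$. By \eqref{tan}, the risk of $\tau_i$ rises by $\Gamma_{t_i+T}(t_i,0)/(2\Lambda_i)$, where $2w(t_i)=\Lambda_i$. By Lemma \ref{LD}, the new risk is at most $(1+p)\alpha$ with $p=CL^{-1/2}\Psi(H)\le\frac12$.

Now, with probability $2p$, use the triangular rule $\rho_L$ instead. It has risk $\alpha/2$ and cap $2L\le T$, and by Lemma \ref{Ltri} its mean is at most $\cK(\alpha)+3$. The resulting rule has risk at most $\alpha$, cap $T$, and mean at most $\cK(\alpha)+\Lambda_2-\Lambda_1+6p$. Letting $\Lambda_i\to\Lambda$ and using Lemma \ref{Lred}, we get $\Pi\le6p$.

\paragraph{The case $H\le H_2$, upper bound.} Put $M=\ln\frac1{1-\zeta}$. Integrating the estimate for $\cK'$ in Lemma \ref{Ltri} gives
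\begin{equation}\label{sens}
\cK\big((1-\zeta)\alpha\big)-\cK(\alpha)\asymp M.
\end{equation}
Truncation therefore gives $\Pi\le CM$. With $a=\ln\frac1{2\alpha}$, the fixed-size test gives $\cK(\alpha,T)\le\cZ_\alpha^2\le2a$. By Lemma \ref{Ltri}, $\Pi\le2\sqrt{2a}+1\le C\sqrt L$.

\paragraph{The case $H\le H_2$, lower bound for $\zeta\le\frac12$.} Here $M\asymp\zeta$, $T\asymp L$ and $T>1$. Suppose first that $H\le-H_3$, where $H_3\ge2$ is a large absolute constant. By \eqref{cone} and Lemma \ref{Lexit}(ii), with probability at least $c/\sqrt T$ the path stays in $\{U_H>0\}$ until time $H-1$ and is then at a point $x$ with $|x|\le\frac14$.

From such a point, the cost \eqref{cst} with horizon $H$ is at least $2w(H)\,\E e^{-|x+W_1|}\ge c\,w(H)$, because $we^{-|W|}$ is a supermartingale. With no horizon the cost is at most $|H|+3$, as we see by stopping at time $0$. Hence $D_H(H-1,x)\ge c\,w(H)$ if $H_3$ is large. Now \eqref{prop}, \eqref{dual} and \eqref{zeta} give $\Pi\ge c\zeta$.

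If $-H_3\le H\le H_2$, use the fact that $\Pi$ is nonincreasing in $T$. Its value at $H=H_2$ is at least $cL^{-1/2}$, and $\zeta\le CL^{-1/2}$ by \eqref{zeta}. So again $\Pi\ge c\zeta$.

\paragraph{The case $H\le H_2$, lower bound for $\zeta>\frac12$.} Apply Theorem \ref{T2} with $m=\max(2,\lceil T\rceil)$ and $\vep^2=T/m\in[\frac15,1]$. With \eqref{disc} and \eqref{sens} it gives
\[
\Pi\ge cM-CM^2/\sqrt L-C.
\]
So there are absolute constants $M_0$ and $c_0$ such that $\Pi\ge cM$ for $M_0\le M\le c_0\sqrt L$. For fixed $\alpha$, the price is a nondecreasing function of $M$. Thus $\Pi\ge c\min(M,c_0\sqrt L)$ whenever this minimum is at least $M_0$. In the remaining case $\min(M,\sqrt L)\le C$, and $\Pi$ is at least its value at $\zeta=\frac12$, which is at least $c$.

\medskip

We have proved the first formula of the theorem for $H\le H_2$ and the second for $H\ge H_2$. For $0\le H\le H_2$, \eqref{zeta} gives $\zeta\asymp L^{-1/2}$. In this range both formulas are of order $L^{-1/2}$: if $\zeta\le\frac12$ then $M\asymp\zeta$, and if $\zeta>\frac12$ then $L\asymp1$. \qed

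\section{Proof of Theorem \ref{T5}}

Let $H_\vep=\ln\big(\frac{16}{\pi^2}\ln\frac1\vep\big)$ and fix $\delta>0$. By Theorem \ref{T4},
\[
\Pi(\alpha,T_\alpha+H_\vep\pm\delta)=\vep^{\,2e^{\pm\delta}+o(1)}.
\]
Since $\Pi$ is nonincreasing in $T$, the quantity $\vep^{-2}\Pi(\alpha,\vep^2m)$ tends to zero uniformly for $\vep^2m\ge T_\alpha+H_\vep+\delta$. It tends to infinity uniformly for $\vep^2m\le T_\alpha+H_\vep-\delta$. By \eqref{disc} it is within $1$ of $K(\alpha,m)-K(\alpha)$ for every feasible cap. As $\delta$ is arbitrary, the theorem follows. \qed

\end{document}
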